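\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thrm}{Theorem}[subsection]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\supp}{\operatorname{supp}}

\title{Linear Prediction of Long-Memory Processes at Long Horizons:\\ Which Past Values Should Be Observed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We predict a time series with memory parameter $d$ at horizon $h$ from $k$ past values whose dates may be chosen freely. The last $k$ values explain asymptotically as much variance as the infinite past only if $h=\oo(k)$. We show that the best $k$ values do so if and only if $h=\oo(k^{1/(1-2d)})$. We determine the exact asymptotic behaviour of the mean-squared error for $k=\oo(h)$, with a closed formula at the critical size $k\asymp h^{1-2d}$. At and above this size we also find the limiting distribution of the optimal dates. Finally we compute the limiting efficiency of a single set of lags used for all horizons. For example, the lags $1,4,9,16,\ldots$ lose nothing in the limit if and only if $d>1/4$.
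\end{abstract}

A series with long memory remains predictable far into the future. The variance of its $h$-step linear forecast from the infinite past decays only like $h^{2d-1}$, where $d\in\,]0,1/2[$ is the memory parameter. Godet \cite{godet} asks how much of this survives when only the last $k$ values are available. That paper bounds the additional error of the truncated Wiener-Kolmogorov predictor by $\OO(h^{2d+\delta}k^{-1+\delta})$ for every $\delta>0$, and concludes that $k$ observations serve for horizons $h=\oo(k)$. Precise results on prediction from consecutive values are known at a fixed horizon (see \cite{inoue,ik,ck}, and \cite{song} in the language of sequence models), and for fractional Brownian motion observed on an interval (see \cite{gn,np}).

The rule $h=\oo(k)$ counts observations, but it also takes them to be consecutive. We ask what replaces it when any $k$ past values may be used. The answer is that $k$ has to be compared with $h^{1-2d}$ instead of $h$. Below this size almost nothing can be predicted. Above it, as long as $k=\oo(h)$, the error exceeds that of the infinite past by $(v+\oo(1))/k$. The constant $v$ does not depend on the horizon, and for fractionally integrated noise it is the variance of the process. At the critical size the fraction of the predictable variance that can be recovered is given by an incomplete beta function. The optimal lags, divided by $h$, then have a limiting density proportional to
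\[
\frac{x^{-d}(L-x)^{1-d}}{1+x},\qquad 0<x<L,
\]
where the cut-off $L$ is finite and explicit.

We have not found this long-horizon question in the literature. The closest work known to us is that of Garcin \cite{garcin}, who optimises numerically the lengths of a few adjacent increments used to forecast fractional Brownian motion. Increments aggregate the series, so the noise carried by isolated values, which drives our results, is absent there. Designs for integrating or regressing on a mean-square continuous process go back to \cite{sy} (see also \cite{ritter}). Limiting design densities for regression with stationary errors are obtained in \cite{bh} for short memory and in \cite{dette} for long memory. The sources of the individual techniques are given where they are used. Throughout, the second-order structure of the process is supposed known.

Section~\ref{model} states the assumptions. Section~\ref{wk} describes the Wiener-Kolmogorov predictor for large $h$ and decomposes it into averages over windows. Section~\ref{best} contains the main results, on the error and the location of the best $k$ observations. In Section~\ref{fixed} the lags are not allowed to depend on the horizon.

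\section{Model}\label{model}

Let $(X_n)_{n\in\Z}$ be a real, centred, weakly stationary process with autocovariance function $\sigma$. We suppose that
\[
X_n=\sum_{j\ge0}b_j\e_{n-j},\qquad \e_n=\sum_{j\ge0}a_jX_{n-j},\qquad a_0=b_0=1,
\]
where $(\e_n)$ is a white noise, whose variance we normalise to $1$. We assume that for some $d\in\,]0,1/2[$ and $\beta>0$,
\begin{equation}\label{hyp}
b_j\sim\frac{\beta}{\Gamma(d)}\,j^{d-1},\qquad a_j\sim\frac{1}{\beta\,\Gamma(-d)}\,j^{-d-1},
\end{equation}
and that $A(z)=\sum a_jz^j$ has no zero on the unit circle other than $z=1$. All causal and invertible FARIMA processes with $d\in\,]0,1/2[$ satisfy these assumptions. This includes the fractionally integrated noise F($d$).

We have $A(z)\sum b_jz^j=1$ for $|z|<1$. Hence $A(1)=0$, and the spectral density with respect to $\mathrm{d}\lambda/2\pi$ is $f(\lambda)=|A(e^{\ii\lambda})|^{-2}$. Viewing $A(e^{\ii\lambda})=\sum a_j(e^{\ii j\lambda}-1)$ as a Riemann sum gives $|A(e^{\ii\lambda})|\sim|\lambda|^d/\beta$ as $\lambda\to0$. So $f$ is continuous away from $0$, and
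\begin{equation}\label{f}
C^{-1}|\lambda|^{-2d}\le f(\lambda)\le C|\lambda|^{-2d}\quad\text{on }[-\pi,\pi].
\end{equation}
In particular $m_f:=\inf f>0$. From $\sigma(j)=\sum_ib_ib_{i+j}$ we get in the same way
\begin{equation}\label{sigma}
\sigma(j)\sim c_\sigma j^{2d-1},\qquad c_\sigma=\frac{\beta^2\,\Gamma(1-2d)}{\Gamma(d)\Gamma(1-d)}.
\end{equation}

For a summable real sequence $w$, we write $|w|_p$ for its $\ell^p$ norm, $\widehat w(\lambda)=\sum w_je^{\ii j\lambda}$, and
\[
\|w\|^2=\E\Big[\Big(\sum_jw_jX_{-j}\Big)^2\Big]=\int_{-\pi}^{\pi}|\widehat w|^2f\,\frac{\mathrm{d}\lambda}{2\pi}\ \ge\ m_f|w|_2^2 .
\]
We predict $X_h$ from $\{X_{-j},\,j\in S\}$, where $S\subset\N=\{0,1,2,\ldots\}$ is the set of \emph{lags}. The best linear predictor has mean-squared error $\sigma(0)-G(h,S)$, where $G(h,S)$ is its variance:
\[
G(h,S)=\sup_{w}G_h(w),\qquad G_h(w)=2\sum_jw_j\sigma(h+j)-\|w\|^2 .
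\]
The supremum is over finitely supported $w$ with $\supp w\subset S$. For the infinite past,
\begin{equation}\label{V}
V_h:=G(h,\N)=\sum_{j\ge h}b_j^2\sim c_d\,\sigma(h),\qquad c_d=\frac{\Gamma(1-d)}{\Gamma(d)\Gamma(2-2d)} .
\end{equation}
We call $G(h,S)/V_h$ the \emph{efficiency} of $S$. The difference $V_h-G(h,S)$ is the excess of the mean-squared error over that of the infinite past. Our main object is
\[
G^*(h,k)=\sup\{G(h,S):\ \#S\le k\}.
\]
Constants $c,C>0$ never depend on $h$ or $k$. We write $\mathcal C_0$ for the continuous functions on $[0,\infty[$ that vanish at infinity.

\section{The $h$-Step Wiener-Kolmogorov Predictor}\label{wk}

\subsection{Behaviour of the Coefficients}

The predictor from the infinite past is $X_h-\sum_{m<h}b_m\e_{h-m}=\sum_{j\ge0}\phi_{h,j}X_{-j}$, where
\[
\phi_{h,j}=-\sum_{m=0}^{h-1}b_m\,a_{h+j-m}.
\]
For every summable $w$ supported by $\N$, we have $G_h(w)=V_h-\|\phi_h-w\|^2$. The limiting shape of $\phi_h$ is the kernel familiar from the prediction of fractional Brownian motion (see \cite{gn}):
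\[
\psi(x)=\frac{\sin\pi d}{\pi}\,\frac{x^{-d}}{1+x},\qquad \int_0^\infty\psi=1 .
\]

\begin{lmm}\label{coef}
As $h\to\infty$, the function $x\mapsto h\phi_{h,\lfloor hx\rfloor}$ converges to $\psi$ in $\mathrm L^1(0,\infty)$. In particular $|\phi_h|_1\to1$. Moreover $|\phi_h|_2^2=\OO(1/h)$.
\end{lmm}

\begin{proof}
By \eqref{hyp}, for each $x>0$,
\[
h\phi_{h,\lfloor hx\rfloor}\to\frac{-1}{\Gamma(d)\Gamma(-d)}\int_0^1y^{d-1}(1+x-y)^{-d-1}\dd y=\frac{d\sin\pi d}{\pi}\,\frac{x^{-d}}{d\,(1+x)}=\psi(x).
\]
The terms $m\le h/2$ contribute at most $Ch^d(h+j)^{-d-1}$ to $|\phi_{h,j}|$. The others contribute at most $Ch^{d-1}\min\{(j+1)^{-d},\,h(j+1)^{-d-1}\}$. Hence $|\phi_{h,j}|\le Ch^d(j+1)^{-d}/(h+j)$, which gives $h|\phi_{h,\lfloor hx\rfloor}|\le C\psi(x)$. Since $\psi\in\mathrm L^1\cap\mathrm L^2$, all the claims follow.
\end{proof}

We first check that, for consecutive observations, the condition $h=\oo(k)$ cannot be weakened by any choice of the weights.

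\begin{prpstn}\label{last}
If $h\to\infty$ and $k=\OO(h)$, then $\limsup G(h,\{0,\ldots,k-1\})/V_h<1$.
\end{prpstn}

\begin{proof}
Suppose $k\le Lh$. Let $\theta\ge0$ be a non-zero Lipschitz function with compact support in $]L,\infty[$, and put $y_j=\theta(j/h)$. If $w$ is supported by $\{0,\ldots,k-1\}$, then
\[
\sum_j y_j(\phi_{h,j}-w_j)=\sum_j y_j\phi_{h,j}\to\int\theta\psi>0.
\]
The square of this sum is at most $\|\phi_h-w\|^2\int|\widehat y|^2f^{-1}\dd\lambda/2\pi$. By \eqref{f} and H\"older's inequality, the integral is at most
\[
C\Big(\sum_jy_j^2\Big)^{1-d}\Big(\sum_j(y_{j+1}-y_j)^2\Big)^{d}=\OO(h^{1-2d}).
\]
Thus $\|\phi_h-w\|^2\ge ch^{2d-1}$ for large $h$, uniformly in $w$.
\end{proof}

\subsection{Decomposition into Windows}

For a non-negative function $\omega$ on $]0,\infty[$, put
\[
K\omega(x)=\int_0^\infty|x-y|^{2d-1}\omega(y)\dd y,\qquad I(\omega)=\int_0^\infty\omega\,K\omega .
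\]
For $t>0$ let $e_t(x)=\pi^{-1}\sin(\pi d)\,x^{-d}(t-x)^{-d}$ on $]0,t[$, and $e_t=0$ elsewhere. Its integral is $c_dt^{1-2d}$. We use the classical formula for the Riesz equilibrium measure of an interval (see \cite[Chapter~II]{landkof}):
\begin{equation}\label{equil}
Ke_t(x)=1\qquad\text{for }0\le x\le t.
\end{equation}
It implies $0<Ke_t(x)<1$ for $x>t$. The substitution $y\mapsto y/(1+y)$ in the integral defining $K\psi$ gives
\[
K\psi(x)=(1+x)^{2d-1}\,Ke_1\Big(\frac{x}{1+x}\Big)=(1+x)^{2d-1}\qquad(x\ge0).
\]

Up to normalisation, $e_t$ is the limiting weight function of the best linear unbiased estimator of the mean on a window of length $t$ (see \cite{aden}). The next lemma writes $\psi$ as a mixture of these functions and then removes the windows longer than $L$. Mixtures of this kind are a known tool for equilibrium problems in an external field: see \cite{br} for the logarithmic kernel, and \cite{bdo} for a Riesz problem with an attracting charge.

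For $L>0$ we set $q=L/(1+L)$ and
\begin{equation}\label{omega}
\omega_L(x)=\psi(x)\Big(\frac{(L-x)_+}{1+L}\Big)^{1-d},\qquad
M(q)=\frac{\Gamma(2-d)}{\Gamma(d)\Gamma(2-2d)}\int_0^qy^{1-2d}(1-y)^{d-1}\dd y .
\end{equation}
The function $M$ increases from $0$ to $1$ on $[0,1]$.

\begin{lmm}\label{mix}
Let $U_L=K(\psi-\omega_L)$. Then:
\begin{enumerate}
\item[(a)] $U_L=(1-q)^{1-d}$ on $[0,L]$, and $0<U_L<(1-q)^{1-d}$ on $]L,\infty[$;
\item[(b)] $\int\omega_L=M(q)$;
\item[(c)] $2\int\omega_LK\psi-I(\omega_L)=c_d\,q^{2-2d}$.
\end{enumerate}
\end{lmm}

\begin{proof}
Let $P(\mathrm dt)=(1-d)(1+t)^{d-2}\dd t$, so that $P(]t,\infty[)=(1+t)^{d-1}$. Differentiating \eqref{omega} with respect to $L$ shows that
\[
\omega_L=\int_0^Le_t\,P(\mathrm dt),\qquad \psi-\omega_L=\int_L^\infty e_t\,P(\mathrm dt).
\]
Then (a) follows from \eqref{equil}. Next $\int\omega_L=c_d\int_0^Lt^{1-2d}P(\mathrm dt)$, and the substitution $y=t/(1+t)$ gives (b). Finally $\int e_sKe_t=c_d\min(s,t)^{1-2d}$ by \eqref{equil}. Therefore
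\begin{align*}
I(\psi-\omega_L)&=c_d\int_0^\infty\big(1+\max(u,L)\big)^{2d-2}\dd(u^{1-2d})\\
&=c_d\big(q^{1-2d}(1-q)+1-q^{1-2d}\big)=c_d(1-q^{2-2d}).
\end{align*}
For $L=0$ the same computation gives $I(\psi)=c_d$. Subtracting proves (c).
\end{proof}

We now return to discrete time.

\begin{lmm}\label{disc}
Fix $L$, and let $\omega^h_j=\int_{j/h}^{(j+1)/h}\omega_L$ for $j\in\N$. Then $|\omega^h|_1=M(q)$, $|\omega^h|_2^2=\OO(1/h)$ and $U_L\in\mathcal C_0$. As $h\to\infty$, uniformly in $j\in\N$,
\begin{equation}\label{rho}
\rho_j:=\sigma(h+j)-\sum_i\sigma(j-i)\,\omega_i^h=\sigma(h)\big(U_L(j/h)+\oo(1)\big).
\end{equation}
Moreover $G_h(\omega^h)=\sigma(h)\big(c_dq^{2-2d}+\oo(1)\big)$.
\end{lmm}

\begin{proof}
The first two claims hold because $\omega_L$ is non-negative and square integrable. Since $|x-y|^{2d-1}y^{-d}\le|x-y|^{d-1}+y^{d-1}$, we have
\begin{equation}\label{near}
\sup_{x\ge0}\int_{|x-y|<\delta}|x-y|^{2d-1}\omega_L(y)\dd y\le C\delta^d .
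\end{equation}
It follows that $K\omega_L$, and hence $U_L$, belongs to $\mathcal C_0$.

The sum in \eqref{rho} equals $\int\sigma(j-\lfloor hy\rfloor)\,\omega_L(y)\dd y$. By \eqref{sigma}, the ratio $\sigma(j-\lfloor hy\rfloor)/\sigma(h)$ is bounded in modulus by $C|j/h-y|^{2d-1}$. It differs from $|j/h-y|^{2d-1}$ by $\oo(1)$, uniformly on $|j/h-y|\ge\delta$. With \eqref{near}, the sum is therefore $\sigma(h)(K\omega_L(j/h)+\oo(1))$ uniformly in $j$. Also $\sigma(h+j)=\sigma(h)(K\psi(j/h)+\oo(1))$ uniformly in $j$. This proves \eqref{rho}. The last claim follows from $G_h(\omega^h)=\sum_j\omega_j^h(\sigma(h+j)+\rho_j)$ and Lemma~\ref{mix}(c).
\end{proof}

\section{Prediction from the Best $k$ Observations}\label{best}

\subsection{Rationale}

When $k=\oo(h)$, the observations form a sparse sample of a stretch of the past of length comparable to $h$. Each one measures a slowly varying level, up to a noise. An isolated observation has noise variance $\sigma(0)$, but a small cluster of observations may do better. The relevant variance per observation is
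\begin{equation}\label{v}
v=\inf\Big\{\#(\supp p)\,\|p\|^2:\ p\text{ finitely supported},\ \sum_jp_j=1\Big\}.
\end{equation}
The Cauchy-Schwarz inequality gives $v\ge m_f>0$. A single point gives $v\le\sigma(0)$, and a pair of neighbours gives $v\le\sigma(0)+\sigma(1)$. So clusters do help when $\sigma(1)<0$. They do not help in the convex case, whose role in the estimation of a mean goes back to H\'ajek \cite{hajek}.

\begin{prpstn}\label{convex}
If $\sigma$ is convex on $\N$, then $v=\sigma(0)$. This holds for \textnormal{F($d$)}.
\end{prpstn}

\begin{proof}
A convex sequence tending to $0$ can be written $\sigma(j)=\sum_{m\ge1}\gamma_m(m-|j|)_+$ with $\gamma_m\ge0$. Let $p$ have sum $1$ and $n$ non-zero terms. The sequence $l\mapsto p_{l+1}+\cdots+p_{l+m}$ has sum $m$ and at most $mn$ non-zero terms. Hence
\[
\sum_{i,j}p_ip_j(m-|i-j|)_+=\sum_l(p_{l+1}+\cdots+p_{l+m})^2\ge m/n ,
\]
and $n\|p\|^2\ge\sum m\gamma_m=\sigma(0)$. For F($d$), $\sigma$ is positive and the ratio $\sigma(j)/\sigma(j-1)=1-(1-2d)/(j-d)$ increases with $j\ge1$. So $\sigma$ is log-convex, and therefore convex.
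\end{proof}

The following heuristic guides the proofs. Suppose we imitate a weight profile $\omega\ge0$ with $k$ observations placed with density proportional to $\omega$. The excess error should be about
\[
\sigma(h)\,I(\psi-\omega)+\frac vk\Big(\int\omega\Big)^2 .
\]
A squared $\mathrm L^1$ norm arises in the same way in Elfving's theory of optimal allocation \cite{elfving}. The two terms have the same order when $k\sigma(h)\asymp1$, and Lemma~\ref{mix}(a) is the first-order condition for a minimum. The main difficulty is to show that no other arrangement of the lags, with weights of any sign, can do better.

\subsection{The Cost of Sampling}

The upper bound on the error uses Maurey's empirical method (see \cite{pisier}).

\begin{lmm}\label{upper}
Let $p$ be supported by $n\le k$ points of $\N$, with $\sum p_j=1$. There is a constant $C_p$ such that, for every summable $\omega$ supported by $\N$,
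\[
V_h-G^*(h,k)\le\big(\|\phi_h-\omega\|+C_p|\omega|_2\big)^2+\frac{|\omega|_1^2\,\|p\|^2}{\lfloor k/n\rfloor}.
\]
\end{lmm}

\begin{proof}
We may assume $\omega\ne0$. Let $N=\lfloor k/n\rfloor$. Draw $J_1,\ldots,J_N$ independently with law $|\omega_j|/|\omega|_1$, and put
\[
w_j=\frac{|\omega|_1}{N}\sum_{i=1}^N\operatorname{sign}(\omega_{J_i})\,p_{j-J_i}.
\]
This sequence uses at most $k$ lags, and its mean is the convolution $\omega*p$. By independence, the mean of $\|\phi_h-w\|^2$ is at most $\|\phi_h-\omega*p\|^2+|\omega|_1^2\|p\|^2/N$. Since $\widehat p(0)=1$, the function $|1-\widehat p|^2f$ is bounded, and so $\|\omega-\omega*p\|\le C_p|\omega|_2$.
\end{proof}

For the lower bound we cut the time axis into blocks with a random origin, as in the sliding method of \cite{cly}. A single block length would lose a constant factor near frequency zero. We avoid this by averaging over several very different lengths.

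\begin{lmm}\label{local}
For every $\eta>0$ there are a bounded function $\bar f$ with $0\le\bar f\le(1+\eta)f$, and a random partition of $\Z$ into intervals $Q$ of uniformly bounded length, such that for all finitely supported $w$,
\[
\int_{-\pi}^\pi|\widehat w|^2\bar f\,\frac{\mathrm d\lambda}{2\pi}=\E\sum_Q\|w\mathbf 1_Q\|^2 .
\]
\end{lmm}

\begin{proof}
Cut $\Z$ into intervals of length $\ell$ with a uniformly distributed origin. Two integers $i,j$ fall in the same interval with probability $(1-|i-j|/\ell)_+$. So the identity holds with the Fej\'er mean $f_\ell=F_\ell*f$ in place of $\bar f$.

We have $f_\ell\le C_0f$ with $C_0$ independent of $\ell$. To see this, split the integral of $F_\ell(\lambda-t)f(t)$ at $|t|=|\lambda|/2$. The part $|t|\ge|\lambda|/2$ is $\OO(|\lambda|^{-2d})$ by \eqref{f}. On the other part $F_\ell(\lambda-t)\le C/|\lambda|$, and the integral of $f$ is $\OO(|\lambda|^{1-2d})$.

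Let $Z_\ell=\{\lambda\neq0: f_\ell(\lambda)>(1+\eta/2)f(\lambda)\}$. Each $Z_\ell$ is bounded away from $0$, because $f_\ell$ is bounded and $f$ tends to infinity at $0$. By Fej\'er's theorem, $Z_\ell$ lies in any given neighbourhood of $0$ once $\ell$ is large. We can therefore choose $\ell_1<\cdots<\ell_N$, with $N\ge2C_0/\eta$, such that the sets $Z_{\ell_i}$ are disjoint. Then
\[
\bar f:=\frac1N\sum_{i=1}^Nf_{\ell_i}\le\Big(1+\frac\eta2+\frac{C_0}N\Big)f\le(1+\eta)f .
\]
It remains to draw the block length uniformly among the $\ell_i$.
\end{proof}

For a set $S$ of at most $k$ lags, a sequence $w$ supported by $S$ and a summable sequence $\omega$, define
\[
\nu_h=\frac1k\sum_{j\in S}\delta_{j/h},\qquad \mu_h=\sum_{j\in S}w_j\delta_{j/h},\qquad
\Lambda_T=k\int_{|\lambda|\le T/h}|\widehat w-\widehat\omega|^2f\,\frac{\mathrm d\lambda}{2\pi}.
\]
All these objects may depend on $h$.

\begin{lmm}\label{lower}
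Let $h\to\infty$ with $k=\oo(h)$, $|w|_2^2=\OO(1/k)$ and $|\omega|_2^2=\OO(1/h)$. Then $|w|_1=\OO(1)$, and the following hold.
\begin{enumerate}
\item[(a)] For every fixed $\chi\in\mathcal C_0$ and $T\ge0$,
\[
k\|w-\omega\|^2\ge v\Big(2\int\chi\dd\mu_h-\int\chi^2\dd\nu_h\Big)+\Lambda_T-\oo(1).
\]
\item[(b)] Suppose also that $\omega$ is supported by $\N$, that $|\omega|_1=\OO(1)$, and that $\Lambda_T=\oo(k\sigma(h))$ for every $T$. Then $\int\theta\dd\mu_h-\sum_j\theta(j/h)\,\omega_j\to0$ for every $\theta\in\mathcal C_0$.
\end{enumerate}
\end{lmm}

\begin{proof}
First, $|w|_1\le\sqrt k\,|w|_2=\OO(1)$.

(a) Fix $\eta$ and take $\bar f$ from Lemma~\ref{local}. In $\mathrm L^2(\bar f\dd\lambda)$, the function $\widehat w$ has squared norm $\OO(1/k)$. The functions $\widehat\omega$ and $\widehat w\,\mathbf 1_{|\lambda|\le T/h}$ have squared norm $\OO(1/h)=\oo(1/k)$, the latter because $\widehat w$ is bounded. Hence
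\[
(1+\eta)\big(k\|w-\omega\|^2-\Lambda_T\big)\ge k\int_{|\lambda|>T/h}|\widehat w-\widehat\omega|^2\bar f\,\frac{\mathrm d\lambda}{2\pi}
=k\,\E\sum_Q\|w\mathbf 1_Q\|^2+\oo(1).
\]
Consider a block $Q$ containing $n_Q\ge1$ points of $S$. Let $w(Q)=\sum_{j\in Q}w_j$, and let $\chi_Q$ be the value of $\chi(\cdot/h)$ at one of these points. By the definition \eqref{v} of $v$,
\[
k\|w\mathbf 1_Q\|^2\ge v\,\frac{k\,w(Q)^2}{n_Q}\ge v\Big(2\chi_Q\,w(Q)-\chi_Q^2\,\frac{n_Q}k\Big).
\]
The blocks have bounded length, $\chi$ is uniformly continuous and $|w|_1=\OO(1)$. So the sum of the right-hand sides is $v(2\int\chi\dd\mu_h-\int\chi^2\dd\nu_h)+\oo(1)$, uniformly over the partitions. This quantity is bounded and $\eta$ is arbitrary, which proves (a).

(b) By \eqref{f} and \eqref{sigma},
\[
\Lambda_T\ge c_T\,k\sigma(h)\int_{-T}^T\big|(\widehat w-\widehat\omega)(\xi/h)\big|^2\dd\xi ,
\]
so the last integral tends to $0$. This proves the claim when $\theta$ is the Fourier transform of a continuous function with compact support. Such functions are dense in $\mathcal C_0$, and $|w-\omega|_1$ is bounded.
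\end{proof}

\subsection{Asymptotic Mean-Squared Error}

\begin{thrm}\label{main}
Let $(X_n)$ satisfy the assumptions of Section~\ref{model}. Let $h,k\to\infty$ with $k=\oo(h)$ and
\[
k\,\sigma(h)/v\to\kappa\in[0,\infty].
\]
\begin{enumerate}
\item[(i)] If $\kappa=0$, then $G^*(h,k)\sim k\,\sigma(h)^2/v$.
\item[(ii)] If $0<\kappa<\infty$, let $q\in\,]0,1[$ be the unique solution of
\begin{equation}\label{q}
M(q)=\kappa\,(1-q)^{1-d},
\end{equation}
with $M$ defined in \eqref{omega}. Then
\begin{equation}\label{eff}
\frac{G^*(h,k)}{V_h}\to q^{2-2d}-\frac{M(q)\,(1-q)^{1-d}}{c_d}.
\end{equation}
\item[(iii)] If $\kappa=\infty$, then $V_h-G^*(h,k)\sim v/k$.
\end{enumerate}
\end{thrm}

\begin{proof}
In each application of Lemma~\ref{upper} we take $p$ with $n\|p\|^2\le v+\eta$, and we let $\eta\to0$ after $h,k\to\infty$.

\emph{Case (ii).} Let $L=q/(1-q)$ and $M=M(q)$, and let $\omega=\omega^h$ be as in Lemma~\ref{disc}. Here $\|\phi_h-\omega\|^2=\OO(\sigma(h))=\OO(1/k)$ and $|\omega|_2^2=\oo(1/k)$. Lemma~\ref{upper} gives
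\begin{equation}\label{achieve}
G^*(h,k)\ge G_h(\omega)-vM^2/k-\oo(1/k).
\end{equation}

Conversely, let $S=S_h$ be any set of at most $k$ lags, and let $w$ be the coefficients of the best predictor based on $S$. Then $\|w\|^2=G(h,S)\le V_h=\OO(1/k)$, so Lemma~\ref{lower} applies. Expanding the quadratic form, with $\rho_j$ as in \eqref{rho},
\[
G(h,S)-G_h(\omega)=2\sum_j(w_j-\omega_j)\rho_j-\|w-\omega\|^2 .
\]
Put $\chi_0=\kappa U_L$. By Lemma~\ref{mix}(a) and \eqref{q}, $\chi_0=M$ on $[0,L]$ and $0<\chi_0<M$ on $]L,\infty[$. By \eqref{rho},
\[
\frac kv\sum_jw_j\rho_j=\int\chi_0\dd\mu_h+\oo(1),\qquad \frac kv\sum_j\omega_j\rho_j=M^2+\oo(1).
\]
Apply Lemma~\ref{lower}(a) with $\chi=\chi_0+\theta$. For every $\theta\in\mathcal C_0$ and $T\ge0$ we obtain
\begin{equation}\label{key}
\frac kv\big(G(h,S)-G_h(\omega)\big)\le-2M^2+\int(\chi_0+\theta)^2\dd\nu_h-2\int\theta\dd\mu_h-\frac{\Lambda_T}v+\oo(1).
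\end{equation}
For $\theta=0$ the right-hand side is at most $-M^2+\oo(1)$, since $\nu_h$ has mass at most $1$. The sets $S_h$ were arbitrary, so equality holds in \eqref{achieve}. By Lemma~\ref{disc},
\[
G^*(h,k)/\sigma(h)\to c_dq^{2-2d}-M^2/\kappa .
\]
In view of \eqref{V} and \eqref{q}, this is \eqref{eff}.

\emph{Case (iii).} Lemma~\ref{upper} with $\omega=\phi_h$, together with Lemma~\ref{coef}, gives $V_h-G^*(h,k)\le(v+\oo(1))/k$.

Conversely, let $S=S_h$ be sets of at most $k$ lags with $V_h-G(h,S)=\OO(1/k)$, and let $w$ be the coefficients of the best predictor based on $S$. Then $\|w-\phi_h\|^2=\OO(1/k)$. Hence $|w|_2\le|w-\phi_h|_2+|\phi_h|_2=\OO(k^{-1/2})$, and Lemma~\ref{lower} applies with $\omega=\phi_h$. Since $\Lambda_T=\OO(1)=\oo(k\sigma(h))$, part (b) and Lemma~\ref{coef} give $\int\chi\dd\mu_h\to\int\chi\psi$. Part (a) then yields
\begin{equation}\label{key2}
\frac kv\big(V_h-G(h,S)\big)\ge2\int\chi\psi-\int\chi^2\dd\nu_h-\oo(1)\qquad(\chi\in\mathcal C_0).
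\end{equation}
Taking $0\le\chi\le1$ and letting $\chi$ increase to $1$ shows that the lower limit of the left-hand side is at least $1$.

\emph{Case (i).} For any set $S$ of at most $k$ lags we can write $G(h,S)=k\big(\sum w_j\sigma(h+j)\big)^2$, for some $w$ supported by $S$ with $k\|w\|^2=1$. By \eqref{sigma} this equals $k\sigma(h)^2(m_h+\oo(1))^2$, where $m_h=\int(1+x)^{2d-1}\dd\mu_h$ is bounded. Lemma~\ref{lower}(a) with $\omega=0$ and $\chi(x)=t(1+x)^{2d-1}$ gives $1\ge v(2tm_h-t^2)-\oo(1)$ for each real $t$. So every limit point $m$ of $(m_h)$ satisfies $vm^2\le1$, and $G^*(h,k)\le(1+\oo(1))k\sigma(h)^2/v$.

For the other inequality let $\kappa_h=k\sigma(h)/v\to0$, fix $\delta>0$, and let $\omega$ be $\kappa_h$ times the uniform distribution on $\N\cap[0,\delta h[$. Then $\|\omega\|^2=\OO(\kappa_h^2\sigma(h))$, so
\[
G_h(\omega)\ge\kappa_h\sigma(h)\big(2(1+\delta)^{2d-1}-\oo(1)\big).
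\]
Also $\|\phi_h-\omega\|=\OO(\sigma(h)^{1/2})$ and $|\omega|_2=\OO(\kappa_hh^{-1/2})=\oo(\kappa_h\sigma(h)^{1/2})$. Since $v\kappa_h^2/k=\kappa_h\sigma(h)$, Lemma~\ref{upper} gives
\[
G^*(h,k)\ge\kappa_h\sigma(h)\big(2(1+\delta)^{2d-1}-1-\oo(1)\big).
\]
We conclude by letting $\delta\to0$.
\end{proof}

By Lemma~\ref{mix}, the limit in \eqref{eff} also equals $(I(\omega_L)+M^2/\kappa)/c_d$, so it is positive. It is less than $1$, and it tends to $0$ or $1$ as $\kappa$ tends to $0$ or $\infty$. Since $G^*(h,k)$ is non-decreasing in $k$, we deduce the following statement, in which $k$ is unrestricted.

\begin{crllr}
As $h\to\infty$, the efficiency $G^*(h,k)/V_h$ tends to $1$ if and only if $k/h^{1-2d}\to\infty$. It tends to $0$ if and only if $k/h^{1-2d}\to0$.
\end{crllr}

This should be compared with Proposition~\ref{last}. For $d=0.4$, the value used to illustrate $h$-step prediction in \cite{godet}, the range of horizons grows from $h=\oo(k)$ to $h=\oo(k^5)$. When $k$ is of order $h$ or larger the efficiency tends to $1$, and we do not study the finer behaviour of the error in that range.

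\subsection{Location of the Optimal Observations}

In cases (ii) and (iii) of Theorem~\ref{main}, we call sets $S_h$ of at most $k$ lags \emph{asymptotically optimal} if $G(h,S_h)=G^*(h,k)-\oo(1/k)$. This means exactly that they satisfy the conclusion of the theorem.

\begin{thrm}\label{design}
Let $S_h$ be asymptotically optimal, and let $\nu_h=k^{-1}\sum_{j\in S_h}\delta_{j/h}$.
\begin{enumerate}
\item[(a)] If $0<\kappa<\infty$, then $\nu_h$ converges weakly to the law with density
\[
\frac{\omega_L(x)}{M(q)}=\frac{\sin\pi d}{\pi\,\kappa}\;\frac{x^{-d}(L-x)^{1-d}}{1+x},\qquad 0<x<L,
\]
where $q$ solves \eqref{q} and $L=q/(1-q)$.
\item[(b)] If $\kappa=\infty$, then $\nu_h$ converges weakly to the law with density $\psi$.
\end{enumerate}
\end{thrm}

\begin{proof}
Let $\nu$ be the vague limit of a subsequence of $(\nu_h)$ on $[0,\infty[$. Its mass is at most $1$. It is enough to identify $\nu$, because vague convergence to a probability measure is then weak convergence.

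(a) The left-hand side of \eqref{key} now tends to $-M^2$. Taking $\theta=0$ gives
\[
\frac{\Lambda_T}v+\Big(M^2-\int\chi_0^2\dd\nu_h\Big)\le\oo(1),
\]
and both terms are non-negative. Thus $\int\chi_0^2\dd\nu=M^2$, which forces $\nu$ to be a probability measure carried by $[0,L]$. Also $\Lambda_T\to0$, so $\int\theta\dd\mu_h\to\int\theta\omega_L$ by Lemma~\ref{lower}(b). Passing to the limit in \eqref{key} leaves
\[
2\int\theta\omega_L-2M\int\theta\dd\nu\le\int\theta^2\dd\nu\qquad(\theta\in\mathcal C_0).
\]
Replace $\theta$ by $t\theta$ and let $t$ tend to $0$ from both sides. This gives $M\dd\nu=\omega_L\dd x$. The displayed form of the density follows from \eqref{q}.

(b) By \eqref{key2}, $2\int\chi\psi-\int\chi^2\dd\nu\le1$ for all $\chi\in\mathcal C_0$. By dominated convergence this extends to all bounded continuous $\chi$. The choice $\chi=1$ shows that $\nu$ has mass $1$. The choice $\chi=1+t\theta$, with $t\to0$ from both sides, then gives $\int\theta\dd\nu=\int\theta\psi$.
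\end{proof}

In particular, equally spaced lags are never asymptotically optimal in these two cases. At the critical size, all but $\oo(k)$ of the observations should be more recent than $(L+\oo(1))h$, although the Wiener-Kolmogorov predictor gives a fixed positive share of its weight to older values. When clusters do not help, an optimal predictor is simply a shrunken average.

\begin{prpstn}
Suppose that $v=\sigma(0)$ and $0<\kappa<\infty$. Let $x_i$ be the quantile of order $i/k$ of the density $\omega_L/M(q)$, and let $t_i=\lfloor hx_i\rfloor$. Then the predictor
\[
\frac{M(q)}k\sum_{i=1}^kX_{-t_i}
\]
has mean-squared error $\sigma(0)-G^*(h,k)+\oo(1/k)$.
\end{prpstn}

\begin{proof}
Write $M=M(q)$. Since $\omega_L(x)\le Cx^{-d}$, we have $|x_i-x_j|\ge c(|i-j|/k)^{1/(1-d)}$. Hence, for $i\ne j$,
\[
|\sigma(t_i-t_j)|/\sigma(h)\le C|x_i-x_j|^{2d-1}\le C(|i-j|/k)^{-(1-2d)/(1-d)}.
\]
As $(1-2d)/(1-d)<1$, the pairs with $0<|i-j|\le\delta k$ contribute $\OO(\delta^{d/(1-d)})$ to $k^{-2}\sum_{i\ne j}\sigma(t_i-t_j)/\sigma(h)$. The other pairs form a Riemann sum. So this average tends to $I(\omega_L)/M^2$. Similarly $k^{-1}\sum_i\sigma(h+t_i)/\sigma(h)\to M^{-1}\int\omega_LK\psi$. By Lemma~\ref{mix}(c), the coefficients $w$ of the predictor satisfy
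\[
G_h(w)=\sigma(h)\big(c_dq^{2-2d}+\oo(1)\big)-M^2\sigma(0)/k ,
\]
which is the value found in Theorem~\ref{main}(ii).
\end{proof}

\section{One Set of Lags for All Horizons}\label{fixed}

\subsection{Limiting Efficiency}

The sets of Section~\ref{best} depend on $h$. We now fix one infinite set $S=\{t_1<t_2<\cdots\}$ and let the horizon grow. Theorem~\ref{main} suggests that the critical sets have about $t^{1-2d}$ elements below $t$, that is, gaps of order $t^{2d}$. For $\xi\in\mathbb R$ and $0<\gamma<\infty$, put
\[
H(\xi)=\frac{|\Gamma(\frac12-d+\ii\xi)|^2}{\Gamma(1-2d)},\qquad
\mathcal E(\gamma)=\frac1{2\pi c_d}\int_{-\infty}^{\infty}\frac{\gamma\,H(\xi)^2}{1+\gamma\,H(\xi)\cosh(\pi\xi)/\sin(\pi d)}\dd\xi .
\]
Set also $\mathcal E(0)=0$ and $\mathcal E(\infty)=1$.

\begin{thrm}\label{onefixed}
Let $(X_n)$ satisfy the assumptions of Section~\ref{model}, and suppose that
\[
\frac{t_i\,\sigma(t_i)}{(t_{i+1}-t_i)\,\sigma(0)}\to\gamma\in[0,\infty].
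\]
Then $G(h,S)/V_h\to\mathcal E(\gamma)$ as $h\to\infty$. The function $\mathcal E$ is continuous and strictly increasing on $[0,\infty]$.
\end{thrm}

\begin{proof}
Let $\alpha=1/(1-2d)>1$.

\emph{Reduction to an integral operator.} Suppose first that $0<\gamma<\infty$. By \eqref{sigma},
\[
t_{i+1}^{1/\alpha}-t_i^{1/\alpha}\to D:=\frac{c_\sigma}{\alpha\gamma\sigma(0)} .
\]
Hence $t_i\sim(Di)^\alpha$, and $|t_i-t_j|\ge c|i^\alpha-j^\alpha|$ for all $i,j$. Put $N=h^{1/\alpha}/D$. Then $t_{\lceil Nu\rceil}/h\to u^\alpha$ for $u>0$, and $N\sigma(h)\to\alpha\gamma\sigma(0)$.

On $\mathrm L^2(0,\infty)$, let $R$ and $R_h$ be the integral operators with kernels
\[
r(u,u')=|u^\alpha-u'^\alpha|^{-1/\alpha},\qquad
r_h(u,u')=N\sigma\big(t_{\lceil Nu\rceil}-t_{\lceil Nu'\rceil}\big)\mathbf 1_{\lceil Nu\rceil\ne\lceil Nu'\rceil}.
\]
The kernel $r$ is symmetric and homogeneous of degree $-1$, and $\int_0^\infty r(1,u)u^{-1/2}\dd u<\infty$. So $R$ is bounded, by Schur's test with the weight $u^{-1/2}$. If $i=\lceil Nu\rceil$ and $j=\lceil Nu'\rceil$ are distinct, then $|u^\alpha-u'^\alpha|\le CN^{-\alpha}|i^\alpha-j^\alpha|$. This gives $|r_h|\le Cr$. Moreover $r_h\to\alpha\gamma\sigma(0)\,r$ off the diagonal. By dominated convergence, $A_h:=\sigma(0)+R_h$ converges strongly to $A_\infty:=\sigma(0)(1+\alpha\gamma R)$.

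Embed $\ell^2$ isometrically in $\mathrm L^2(0,\infty)$ by $w\mapsto\sqrt N\,w_{\lceil Nu\rceil}$. On the image, $A_h$ acts as the covariance matrix $(\sigma(t_i-t_j))$. On its orthogonal complement, $A_h$ acts as multiplication by $\sigma(0)$. So $A_h\ge m_f$ and $A_\infty\ge m_f$. The identity $A_h^{-1}-A_\infty^{-1}=A_h^{-1}(A_\infty-A_h)A_\infty^{-1}$ shows that the inverses converge strongly as well.

The functions $g_h(u)=\sigma(h+t_{\lceil Nu\rceil})/\sigma(h)$ are bounded in modulus by $C/(1+u)$. They converge pointwise, and hence in $\mathrm L^2$, to $g(u)=(1+u^\alpha)^{-1/\alpha}$. Therefore
\begin{equation}\label{op}
\frac{G(h,S)}{\sigma(h)}=N\sigma(h)\,\langle g_h,A_h^{-1}g_h\rangle\to\alpha\gamma\,\big\langle g,(1+\alpha\gamma R)^{-1}g\big\rangle .
\end{equation}

\emph{Computation of the limit.} We pass to logarithmic time, as is done for self-similar processes in \cite{np}. With $u=e^{s/\alpha}$, the map $y\mapsto(u/\alpha)^{1/2}y(u)$ is unitary from $\mathrm L^2(0,\infty)$ onto $\mathrm L^2(\mathbb R,\mathrm ds)$. It sends $\sqrt\alpha\,g$ to $(2\cosh(s/2))^{2d-1}$, and it turns $\alpha R$ into convolution with $(2\sinh(|s|/2))^{2d-1}$. By Euler's beta integral and the reflection formula, the Fourier transforms of these two functions are
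\[
H(\xi)\qquad\text{and}\qquad 2\operatorname{Re}\frac{\Gamma(\frac12-d+\ii\xi)\,\Gamma(2d)}{\Gamma(\frac12+d+\ii\xi)}=H(\xi)\,\frac{\cosh\pi\xi}{\sin\pi d}.
\]
By Plancherel's theorem, the limit in \eqref{op} is $c_d\,\mathcal E(\gamma)$. With \eqref{V}, this proves the convergence for $0<\gamma<\infty$.

The integrand of $\mathcal E$ is continuous and strictly increasing in $\gamma$, and it vanishes at $\gamma=0$. The function $\pi/\cosh\pi\xi$ is the Fourier transform of $(2\cosh(s/2))^{-1}$. So, by monotone convergence,
\[
\lim_{\gamma\to\infty}c_d\,\mathcal E(\gamma)=\frac1{2\pi}\int\frac{H(\xi)\sin\pi d}{\cosh\pi\xi}\dd\xi=\frac{\sin\pi d}\pi\int\big(2\cosh(s/2)\big)^{2d-2}\dd s=c_d .
\]
This proves the assertion about $\mathcal E$.

\emph{The extreme cases.} If $\gamma=\infty$, the gaps of $S$ are $\oo(t_i^{2d})$. Fix $0<\gamma'<\infty$. Starting from $t'_1=t_2$, let $t'_{n+1}$ be the first element of $S$ that is at least $t'_n+c_\sigma (t'_n)^{2d}/(\gamma'\sigma(0))$. This subset satisfies the hypothesis with $\gamma'$. So the lower limit of the efficiency of $S$ is at least $\mathcal E(\gamma')$, and we let $\gamma'\to\infty$.

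If $\gamma=0$, then $t_{i+1}^{1/\alpha}-t_i^{1/\alpha}\to\infty$, and so $t_i^{1/\alpha}/i\to\infty$. Since $\|w\|^2\ge m_f|w|_2^2$,
\[
G(h,S)\le\frac1{m_f}\sum_i\sigma(h+t_i)^2\le C\sum_i\big(h^{1/\alpha}+t_i^{1/\alpha}\big)^{-2}=\oo(h^{-1/\alpha})=\oo(V_h).\qedhere
\]
\end{proof}

\subsection{Polynomially Spaced Lags}

For $t_i=\lfloor i^a\rfloor$ with $a>1$, the gaps are asymptotic to $a\,t_i^{1-1/a}$. Theorem~\ref{onefixed} therefore gives a sharp threshold.

\begin{crllr}
Let $a>1$ and $S=\{\lfloor i^a\rfloor,\ i\ge1\}$. As $h\to\infty$,
\[
\frac{G(h,S)}{V_h}\to
\begin{cases}
1&\text{if }a<1/(1-2d),\\[2pt]
\mathcal E\big((1-2d)\,c_\sigma/\sigma(0)\big)\in\,]0,1[&\text{if }a=1/(1-2d),\\[2pt]
0&\text{if }a>1/(1-2d).
\end{cases}
\]
\end{crllr}

For instance, the values $X_{-1},X_{-4},X_{-9},\ldots$ explain asymptotically all the variance predictable from the infinite past when $d>1/4$, and a vanishing fraction of it when $d<1/4$.

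\end{document}
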